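\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\adj}{adj}

\begin{document}
\begin{frontmatter}

\title{Distributed DREM Estimation under Gaussian Noises: A Convergence Proof by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Yan and Ishii on the mean-square convergence of their distributed parameter estimator. The hypotheses are theirs: bounded deterministic regressors, non-increasing step sizes that vanish but are not summable, and the local persistent excitation (Local-PE) condition as printed in their paper. We split the estimation error into a transient and one term for each sensor and each delay. Each such term is driven by white noise, and a one-line induction bounds its variance. The proof needs no convergence lemma from stochastic approximation, no separate analysis of the mean, and no independence between the estimate and the incoming noise. It also yields a necessary and sufficient excitation condition for convergence from every initial estimate. This matters because the printed Local-PE condition requires excitation at every instant. If it is read instead as a sum over a moving window, we show that the theorem is false, and that it becomes true when the counter is removed from the estimator.
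\end{abstract}

\end{frontmatter}

\section{Introduction}

Recovering a constant parameter from a stream of linear measurements is a basic task in identification and adaptive control, and it requires sufficiently rich regressors \citep{goodwin}. In a sensor network, this richness can be supplied jointly by several sensors. Cooperative excitation conditions have been studied by \cite{chen} for deterministic systems and by \cite{xie} for stochastic ones. A useful tool here is dynamic regressor extension and mixing (DREM), which turns a vector regression into one scalar regression per entry \citep{aranovskiy,ortega,matveev}.

\cite{yanA} combined DREM with least-mean squares to treat Gaussian observation noises. Their main theorem states that every local estimate converges in mean square, given bounded regressors, suitable step sizes, and a \textit{local persistent excitation} (Local-PE) condition. The difficulty is that DREM mixes $d$ consecutive measurements, so that the resulting noise is correlated in time. Their proof uses a counter, which spaces out the updates, to make the current estimate independent of the incoming noise. It then treats the mean and the variance separately, and obtains the limit of the variance from a lemma on recursive inequalities \citep[Lemma~A.1]{li}. We know of no other proof of this theorem. The later work \cite{yanB} concerns different, diffusion-based estimators. It requires square-summable step sizes and relies on a similar lemma from \cite{polyak}.

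In this paper, we prove the theorem by superposition. The mixed noise is a weighted sum of delayed copies of the observation noises, and each copy, taken alone, is white. We therefore follow the response to each copy separately, starting from zero at a late time $N$. By convexity, the variance of this response never exceeds a constant times the step size at time $N$. What remains of the error is a transient, which the excitation drives to zero. The independence argument, the analysis of the mean, and the lemma on recursive inequalities all drop out. We keep from \cite{yanA} the error recursion and the block argument for the divergence of the gains, and we derive both below.

The ingredients are classical. Restarting the noise response from zero is a device used by \cite{tsitsiklis} for almost sure convergence, and letting first the time and then $N$ grow is also the pattern of the usual proofs of the lemmas just mentioned. Splitting a sum of finitely dependent terms into sums of independent ones appears, for example, in \cite{hoeffding}, where the split is by residue classes of time rather than by delays.

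One point about the statement needs care. As printed, the Local-PE condition bounds the neighborhood excitation from below at every instant, and we prove the theorem under exactly this condition (Theorem~\ref{thm:main}). A weaker condition, with a sum over a moving window, was probably intended. Under that reading the theorem is false (Section~\ref{sec:example}). Our proof nevertheless covers every case in which the other hypotheses hold and the estimator converges from all initial estimates (Theorem~\ref{thm:exact}). It also shows that the window condition suffices for periodic regressors, or if the counter is removed (Corollary~\ref{cor:window}).

\textit{Notations}: A prime denotes transposition, and $\adj(M)$ is the adjugate of a square matrix $M$. For a real random variable $X$, we write $\|X\|\triangleq(\mathbb{E}[X^2])^{1/2}$. Empty products equal $1$.

\section{Problem Formulation}\label{sec:form}

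We work in the setting of \cite{yanA}. Each sensor $i\in\mathcal{V}\triangleq\{1,\dots,n\}$ observes
\begin{equation}\label{eqn:model}
y_i(k)=\theta'\phi_i(k)+v_i(k),\quad k\geq 0,
\end{equation}
where $\theta\in\mathbb{R}^d$ is unknown and the regressor $\phi_i(k)\in\mathbb{R}^d$ is known to the sensor. The noises $v_i(0),v_i(1),\dots$ are independent Gaussian variables with mean zero and variance $R_i\geq0$.

Messages travel over a directed graph that may change with time. The set $\mathcal{J}_i^+(k)$ consists of sensor $i$ and its in-neighbors at time $k$. The regressors and the graphs are deterministic, as in the proof of \cite{yanA}, where they are taken outside all expectations.

\section{Estimation Algorithm}\label{sec:algo}

This section recalls the estimator of \cite{yanA}.

\subsection{Stochastic DREM}

Let $\Phi_j(k)$ be the $d\times d$ matrix whose rows are $\phi_j(k)',\dots,\phi_j(k-d+1)'$, and define
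\begin{equation*}
\begin{split}
\overline{y}_j(k)&\triangleq\adj(\Phi_j(k))\,[y_j(k),\dots,y_j(k-d+1)]',\\
\overline\delta_j(k)&\triangleq\det(\Phi_j(k)).
\end{split}
\end{equation*}
These quantities will be needed only for $k\geq d$. A superscript $\ell$ selects the $\ell$-th entry of a vector. The DREM identity of \cite{aranovskiy} then takes the following form.

\begin{lemma}\label{lmm:drem}
Let $a_{jr}^\ell(k)$ be the $(\ell,r+1)$ entry of $\adj(\Phi_j(k))$. Under \eqref{eqn:model},
\begin{equation}\label{eqn:drem}
\overline{y}_j^\ell(k)=\overline\delta_j(k)\theta^\ell+\sum_{r=0}^{d-1}a_{jr}^\ell(k)\,v_j(k-r).
\end{equation}
\end{lemma}

\begin{pf}
Stack \eqref{eqn:model} for the times $k,\dots,k-d+1$, multiply by $\adj(\Phi_j(k))$, and use $\adj(M)M=\det(M)I$.\hfill$\square$
\end{pf}

\subsection{The algorithm of Yan and Ishii}

Sensor $i$ has a constant $\mu_i>0$, an arbitrary initial estimate $\hat\theta_i(0)\in\mathbb{R}^d$, and a counter with $c_i(0)=0$. We call the sensor \textit{active} at time $k$ if $c_i(k)\geq d$. Let $\delta_{ij}(k)\triangleq\overline\delta_j(k)$ if sensor $i$ is active and $j\in\mathcal{J}_i^+(k)$, and $\delta_{ij}(k)\triangleq0$ otherwise. The excitation available to the sensor and the excitation that it uses are, respectively,
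\begin{equation*}
\overline{S}_i(k)\triangleq\sum_{j\in\mathcal{J}_i^+(k)}\overline\delta_j(k)^2,\qquad
S_i(k)\triangleq\sum_{j\in\mathcal{V}}\delta_{ij}(k)^2.
\end{equation*}
With step sizes $\alpha(k)$, the estimator is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[h!]
1:\: Collect $(\overline{y}_j(k),\overline\delta_j(k))$ for $j\in\mathcal{J}_i^+(k)$.

2:\: For $\ell=1,\dots,d$, set
\begin{equation}\label{eqn:update}
\begin{split}
&\hat\theta_i^\ell(k+1)=\hat\theta_i^\ell(k)\\
&\quad+\frac{\alpha(k)\sum_{j}\delta_{ij}(k)\big(\overline{y}_j^\ell(k)-\delta_{ij}(k)\hat\theta_i^\ell(k)\big)}{\mu_i+S_i(k)}.
\end{split}
\end{equation}

3:\: If the sensor is active and $\overline{S}_i(k)\neq0$, set $c_i(k+1)=0$. Otherwise, set $c_i(k+1)=c_i(k)+1$.
\caption{Estimator at sensor $i$ and time $k$}
\label{alg:main}
\end{algorithm}

The test $\overline{S}_i(k)\neq0$ in Step~3 follows the description in \cite{yanA}, whereas their displayed rule (9) amounts to $\overline\delta_i(k)\neq0$. All our results hold for both tests. In either case the active instants are deterministic, and none occurs before time $d$.

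\section{Performance Analysis}\label{sec:analysis}

We first state the excitation condition and prove the convergence theorem. We then determine exactly how much excitation is needed.

\subsection{Local persistent excitation (Local-PE) condition}

The following is condition (10) of \cite{yanA}, which we need only for $k\geq d$.

\begin{definition}[Local-PE]
Sensor $i$ satisfies the Local-PE condition if, for some $\omega>0$ and some integer $H\geq1$,
\begin{equation}\label{eqn:PE}
\sum_{t=k}^{k+H-1}\overline{S}_i(k)\geq\omega,\quad\forall k\geq d.
\end{equation}
\end{definition}

The summand does not depend on $t$, so \eqref{eqn:PE} says that $\overline{S}_i(k)\geq\omega/H$. The version with $\overline{S}_i(t)$ as the summand is treated in Section~\ref{sec:exact}.

\subsection{Convergence in mean square}

\begin{assumption}\label{assump}
\begin{enumerate}
\item The regressors are bounded uniformly in time.
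\item Every sensor satisfies \eqref{eqn:PE}.
\item The step sizes $\alpha(k)\in(0,1]$ are non-increasing, tend to zero, and have an infinite sum.
\end{enumerate}
\end{assumption}

Define the estimation error and the effective gain by
\begin{equation*}
\widetilde\theta_i^\ell(k)\triangleq\hat\theta_i^\ell(k)-\theta^\ell,\qquad
\beta_i(k)\triangleq\frac{\alpha(k)S_i(k)}{\mu_i+S_i(k)}\in[0,1).
\end{equation*}

\begin{theorem}[Yan and Ishii]\label{thm:main}
In the setting of Section~\ref{sec:form}, let Assumption~\ref{assump} hold. Then, for all $i$, all $\ell$, and all initial estimates, Algorithm~\ref{alg:main} gives
\begin{equation}\label{eqn:goal}
\lim_{k\to\infty}\mathbb{E}[\widetilde\theta_i^\ell(k)^2]=0.
\end{equation}
\end{theorem}

\begin{pf}
Fix $i$ and $\ell$, and drop them from the notation. Substituting \eqref{eqn:drem} into \eqref{eqn:update} and using $\delta_j\overline\delta_j=\delta_j^2$, we obtain for $k\geq d$
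\begin{equation}\label{eqn:error}
\widetilde\theta(k+1)=(1-\beta(k))\widetilde\theta(k)+\sum_{j=1}^n\sum_{r=0}^{d-1}g_{jr}(k)v_j(k-r),
\end{equation}
where $g_{jr}(k)\triangleq\alpha(k)\delta_j(k)a_{jr}(k)/(\mu+S(k))$. The regressors are bounded, so $C\triangleq\sup_{j,r,k}R_ja_{jr}(k)^2/\mu$ is finite. Since $\delta_j(k)^2\leq S(k)$,
\begin{equation}\label{eqn:gain}
R_j\,g_{jr}(k)^2\leq C\alpha(k)\beta(k).
\end{equation}

\textit{Superposition.} Fix $N\geq d$. For each of the $nd$ pairs $(j,r)$, let $z_{jr}(N)=0$ and
\begin{equation*}
z_{jr}(k+1)=(1-\beta(k))z_{jr}(k)+g_{jr}(k)v_j(k-r).
\end{equation*}
By the linearity of \eqref{eqn:error}, for $k\geq N$,
\begin{equation}\label{eqn:split}
\widetilde\theta(k)=\widetilde\theta(N)\prod_{t=N}^{k-1}(1-\beta(t))+\sum_{j,r}z_{jr}(k).
\end{equation}
The variable $z_{jr}(k)$ is a linear combination of the $v_j(t)$ with $t<k-r$, so it is orthogonal to $v_j(k-r)$. Together with \eqref{eqn:gain}, $(1-\beta)^2\leq1-\beta$, and $\alpha(k)\leq\alpha(N)$, this gives
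\begin{equation*}
\|z_{jr}(k+1)\|^2\leq(1-\beta(k))\|z_{jr}(k)\|^2+\beta(k)\,C\alpha(N).
\end{equation*}
The right side is a convex combination, so $\|z_{jr}(k)\|^2\leq C\alpha(N)$ for all $k\geq N$ by induction. The triangle inequality in \eqref{eqn:split} now yields
\begin{equation}\label{eqn:key}
\|\widetilde\theta(k)\|\leq\|\widetilde\theta(N)\|\,e^{-\sum_{t=N}^{k-1}\beta(t)}+nd\sqrt{C\alpha(N)}.
\end{equation}
Here $\|\widetilde\theta(N)\|$ is finite, as $\widetilde\theta(N)$ is an affine function of finitely many noise samples.

\textit{Excitation.} The counter increases while the sensor is inactive, so any $d+1$ consecutive instants include an active one. Hence \eqref{eqn:PE} implies, with $T=d+1$ and $\Delta=\omega/H$,
\begin{equation}\label{eqn:used}
\max_{k\leq t<k+T}S(t)\geq\Delta,\quad\forall k\geq d.
\end{equation}
Cut the times from $N$ on into blocks of length $T$. Each block contains a $t$ with $\beta(t)\geq\alpha(t)\Delta/(\mu+\Delta)$, and $\alpha(t)$ is at least the average of $\alpha$ over the next block. Thus
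\begin{equation}\label{eqn:diverge}
\sum_{t\geq N}\beta(t)\geq\frac{\Delta}{T(\mu+\Delta)}\sum_{t\geq N+T}\alpha(t)=\infty.
\end{equation}
By \eqref{eqn:key}, $\limsup_{k}\|\widetilde\theta(k)\|\leq nd\sqrt{C\alpha(N)}$. Letting $N\to\infty$ proves \eqref{eqn:goal}.\hfill$\square$
\end{pf}

The terms of \eqref{eqn:split} may be correlated in any way, since they are combined by the triangle inequality. For this reason, it does not matter whether a measurement is used more than once, or whether the noises of different sensors are independent. Gaussianity is not used either. It is enough that each sensor's noise has mean zero and bounded variance and is uncorrelated in time.

\subsection{The exact excitation condition}\label{sec:exact}

The bound \eqref{eqn:key} was obtained without using Local-PE or the rule for the counter. This leads to the following criterion, a noisy counterpart of the condition in \cite{ortega} that the scalar regressor is not square summable.

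\begin{theorem}\label{thm:exact}
In the setting of Section~\ref{sec:form}, let items (1) and (3) of Assumption~\ref{assump} hold. Let sensor $i$ run \eqref{eqn:update}, with its active instants given by the counter or by any other deterministic subset of $\{d,d+1,\dots\}$.
\begin{enumerate}
\item If $\sum_k\beta_i(k)=\infty$, then \eqref{eqn:goal} holds for every $\ell$ and every initial estimate.
\item If $\sum_k\beta_i(k)<\infty$, then \eqref{eqn:goal} fails whenever $\hat\theta_i^\ell(0)\neq\theta^\ell$.
\end{enumerate}
\end{theorem}

\begin{pf}
For the first claim, let $k\to\infty$ and then $N\to\infty$ in \eqref{eqn:key}. For the second, take expectations in \eqref{eqn:split} with $N=d$. No update occurs before time $d$, so
\begin{equation}\label{eqn:bias}
\|\widetilde\theta_i^\ell(k)\|\geq|\mathbb{E}[\widetilde\theta_i^\ell(k)]|=|\widetilde\theta_i^\ell(0)|\prod_{t=d}^{k-1}(1-\beta_i(t)).
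\end{equation}
The product has a positive limit, because the $\beta_i(t)$ lie in $[0,1)$ and are summable.\hfill$\square$
\end{pf}

We now turn to the window form of Local-PE,
\begin{equation}\label{eqn:window}
\sum_{t=k}^{k+H-1}\overline{S}_i(t)\geq\omega,\quad\forall k\geq d,
\end{equation}
which has the same shape as the cooperative condition in \cite{yanB}.

\begin{corollary}\label{cor:window}
In the setting of Section~\ref{sec:form}, let items (1) and (3) of Assumption~\ref{assump} hold, and let sensor $i$ satisfy \eqref{eqn:window}. Then \eqref{eqn:goal} holds for every $\ell$ and every initial estimate in each of the following cases:
\begin{enumerate}
\item The counter is removed, so that the sensor is active at all $k\geq d$.
\item The reset test in Step~3 is replaced by $\overline{S}_i(k)\geq\Delta$, where $0<\Delta\leq\omega/H$.
\item Algorithm~\ref{alg:main} is unchanged, and all nonzero values of $\overline{S}_i$ are at least some $\Delta>0$.
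\end{enumerate}
\end{corollary}

\begin{pf}
By \eqref{eqn:diverge} and Theorem~\ref{thm:exact}, it suffices to verify \eqref{eqn:used} for some $T$ and $\Delta>0$. In the first case, it holds with $T=H$ and $\Delta=\omega/H$.

In the other two cases, a reset at time $t$ requires $\overline{S}_i(t)\geq\Delta$, and by \eqref{eqn:window} this inequality holds at least once in any $H$ consecutive instants from time $d$ on. Given $k\geq d$, the sensor is active at some $t_0\in[k,k+d]$. It stays active up to and including the first $t\geq t_0$ with $\overline{S}_i(t)\geq\Delta$, and $t<t_0+H$. Hence \eqref{eqn:used} holds with $T=H+d$.\hfill$\square$
\end{pf}

The third case includes periodic regressors on any sequence of graphs, since $\overline{S}_i$ then takes finitely many values. The regressors in the simulation of \cite{yanA} are periodic.

\section{Example}\label{sec:example}

We show that \eqref{eqn:window} cannot replace \eqref{eqn:PE} in Theorem~\ref{thm:main}. Take any $n$ and $d$, any graphs, any $\mu_i$ and $R_i$, and any step sizes satisfying Assumption~\ref{assump}(3). Let $u_0,\dots,u_{d-1}$ be the standard basis of $\mathbb{R}^d$, and give every sensor the regressor $\phi_j(k)=s(k)\,u_{k\bmod d}$, where
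\begin{equation*}
s(k)=\begin{cases}
2^{-k},&\text{if }k\equiv d\pmod{d+1},\\
1,&\text{otherwise.}
\end{cases}
\end{equation*}
The regressors are bounded, and
\begin{equation*}
|\overline\delta_j(k)|=s(k)s(k-1)\cdots s(k-d+1)>0.
\end{equation*}
This product equals $1$ when $k\equiv d-1\pmod{d+1}$. Therefore every sensor satisfies \eqref{eqn:window} with $H=d+1$ and $\omega=1$.

No determinant vanishes, so under either reset test the counter is $c_i(k)=k\bmod(d+1)$. The sensors are thus active exactly when $k\equiv d\pmod{d+1}$, and at these instants $|\overline\delta_j(k)|=2^{-k}$. It follows that
\begin{equation*}
\sum_k\beta_i(k)\leq\frac{n}{\mu_i}\sum_k4^{-k}<\infty.
\end{equation*}
By Theorem~\ref{thm:exact}, no sensor that starts from a wrong estimate converges to $\theta$ in mean square. For instance, let $n=d=\mu_1=1$ and $\alpha(k)=1/(k+1)$. The gains then sum to at most $\frac12\sum_{k\text{ odd}}4^{-k}=2/15$, so by \eqref{eqn:bias} at least $13/15$ of the initial error remains in the mean forever.

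Under the window reading, the step that fails in \cite{yanA} is the passage from their (10) to their (14), which transfers the lower bound from $\overline{S}_i$ to $S_i$. An arbitrarily weak signal resets the counter, and the sensor can then be inactive whenever a strong signal arrives.

\section{Conclusion}

This paper has proved the convergence theorem of \cite{yanA}, as printed, by splitting the error into a transient and finitely many responses to white noise. For bounded deterministic regressors and the same step sizes, the argument shows that a sensor converges in mean square from every initial estimate exactly when its effective gains have an infinite sum. The counter is not needed for convergence, and under the window form of Local-PE it can prevent convergence. Regressors that depend on past noises through feedback are outside the scope of both the original proof and ours.

\end{document}
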